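# Strong Convergence with Optimal Numbers of Resolvents and Orbits for Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone equilibrium problem and a nonexpansive semigroup in a Hilbert space, assumed to have a common solution. We construct an iteration that converges strongly to the common solution nearest to a given point. If the resolvent parameters and averaging times at step $n$ are at least $n(n+1)$, and the other parameters are chosen suitably, a weighted average of the iterates has residual at most $\varepsilon$ after $O(\varepsilon^{-1})$ resolvents and $O(\varepsilon^{-2})$ orbit averages and projections onto the domain. The scheme of Wu and Cheng (2014) needs at least of the order of $\varepsilon^{-2}$ resolvents in the worst case, whatever its parameters. In infinite dimensions, our counts of resolvents and orbits are both of optimal order, even among randomized methods that observe entire orbits.

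## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $C$ such that, for $x,y\in C$ and $s,t\ge0$,

(i) $T(0)x=x$;

(ii) $T(s+t)=T(s)T(t)$;

(iii) $\|T(s)x-T(s)y\|\le\|x-y\|$;

(iv) the orbit $s\mapsto T(s)x$ is continuous.

Its common fixed points form a closed convex set $F(\mathcal S)$. Its orbit averages are
$$S_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.\tag{1}$$

For $f:C\times C\to\mathbb R$, put $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. We impose the usual hypotheses, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We write $T_r$ for the resolvent of $f$ (see Lemma 1) and $\Omega=F(\mathcal S)\cap\mathrm{EP}(f)$.

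Halpern's anchoring [3] was combined with orbit averages in [4], with equilibrium resolvents in [5], and with both in [6]. Wu and Cheng [7, Theorem 7] studied the scheme
$$x_{n+1}=(1-\beta_n)x_n+\beta_nS_{t_n}T_{r_n}\bigl(\alpha_nu+(1-\alpha_n)x_n\bigr).\tag{2}$$
For $\Omega\ne\emptyset$, they proved strong convergence to the projection $P_\Omega u$ under the conditions
$$\begin{gathered}\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\\ \inf r_n>0,\quad r_{n+1}-r_n\to0,\quad t_n\to\infty,\quad(t_{n+1}-t_n)/t_{n+1}\to0.\end{gathered}\tag{3}$$
Ways of avoiding conditions on consecutive parameters in Halpern-type schemes are known; see Aoyama, Kimura, and Kohsaka [8]. For a resolvent followed by one strongly quasi-nonexpansive mapping, Sulaver [9] recently replaced $\inf r_n>0$ by $\alpha_n/r_n^2\to0$.

These convergence theorems do not say how many equilibrium subproblems and how many orbits are needed for a given accuracy. We measure accuracy by the residual
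$$R(x)=\max\Bigl\{\|x-T_1x\|,\ \sup_{0\le s\le1}\|x-T(s)x\|\Bigr\},\qquad x\in C,\tag{4}$$
which vanishes exactly on $\Omega$.

For a single nonexpansive mapping, Halpern's iteration with suitable weights has residual $O(1/n)$ [10, 11]. Applied to $S_tT_r$, this bounds the residual of the composition, but the rate does not carry over to $R$ (Proposition 10). Douglas–Rachford splitting [12] and its accelerated form [13] would require the resolvent of the generator of $\mathcal S$, which an orbit does not supply.

We keep the assumptions of [7] on $C$, $f$, and $\mathcal S$, change the iteration, and prove the following, where $D=\operatorname{dist}(u,\Omega)$.

1. The new iteration converges strongly to $P_\Omega u$ for a class of parameters that includes all $\alpha_n,r_n,t_n$ allowed by (3) (Theorem 6).
2. For an explicit choice of parameters with $r_n,t_n\ge n(n+1)$, a weighted average of the iterates satisfies $R\le11D/(n+1)$ after $n$ resolvents and $n(n+3)/2$ orbit averages (Theorem 8).
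3. After $n$ resolvents, scheme (2) can have $R\ge D/(12\sqrt n)$, however its parameters are chosen (Proposition 10).
4. In infinite dimensions, no deterministic or randomized method improves the worst-case order of either count in item 2, even with unlimited use of the other operation (Theorem 11).

A resolvent or an orbit average counts as one operation, regardless of the size of $r$ or $t$, in both the upper and the lower bounds. Our iteration also uses one projection onto $C$ per average.

The correction term in our scheme comes from Douglas–Rachford splitting. The inner loop adapts the sliding idea of Lan [14] and of Lan, Lee, and Zhou [15]. The closest result we know is that of Thekumparampil et al. [16], who minimize a Lipschitz convex function with $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients. In our problem $f$ need not come from a potential, the projections onto $\mathrm{EP}(f)$ and $F(\mathcal S)$ are unavailable, and strong convergence to $P_\Omega u$ is required.

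The lower bounds use the resisting-oracle method of Nemirovsky and Yudin [17], and the one for resolvents uses a chain of the kind employed by Woodworth and Srebro [18]. The bound for orbits needs a new construction: a nonlinear semigroup whose entire orbits reveal only one link of a chain at a time.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The metric projection $P_K$ onto a nonempty closed convex set $K$ is firmly nonexpansive and satisfies $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$. We write $s_+=\max\{s,0\}$.

**Lemma 1** (see [1, 2]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, there is exactly one point $z=T_rx\in C$ such that*
$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.\tag{5}$$
*The mapping $T_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(f)$. In particular, $I-T_r$ is nonexpansive and*
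$$\|T_rx-p\|^2+\|x-T_rx\|^2\le\|x-p\|^2,\qquad p\in\mathrm{EP}(f).\tag{6}$$

**Lemma 2** (Browder; see [19]). *If $U:C\to C$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$, and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 3** (see [20]). *Let $E_n\ge0$ satisfy $E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\gamma_n$, where $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$, and $\limsup\gamma_n\le0$. Then $E_n\to0$.*

In the next two lemmas, the $\pi_k$ are finitely many nonnegative numbers with sum $1$. The second lemma is a quantitative form of the averaging estimate of Shimizu and Takahashi [4].

**Lemma 4.** *Let $p\in\mathrm{EP}(f)$, $z_k=T_{r_k}(z_k+d_k)$, and $\|z_k-p\|\le M$. Then $z=\sum\pi_kz_k$ satisfies*
$$\|z-T_1z\|^2\le2M\sum_k\pi_k\frac{\|d_k\|}{r_k}.$$

*Proof.* Put $q=T_1z$, so that $\|q-p\|\le M$. By (5),
$$f(q,z_k)+\langle z_k-q,q-z\rangle\ge0,\qquad f(z_k,q)+\frac1{r_k}\langle z_k-q,d_k\rangle\ge0.$$
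Adding and using (A2), we get $\langle z_k-q,z-q\rangle\le2M\|d_k\|/r_k$. Multiply by $\pi_k$ and sum. □

**Lemma 5.** *Let $p\in F(\mathcal S)$, $\xi_k\in C$, and $\|\xi_k-p\|\le M$. Then $v=\sum\pi_kS_{t_k}\xi_k$ satisfies*
$$\|v-T(h)v\|^2\le4M^2h\sum_k\frac{\pi_k}{t_k},\qquad h\ge0.$$

*Proof.* The function $\psi(x)=\|x-T(h)v\|^2-\|x-v\|^2$ is continuous and affine. Put $\phi_k(s)=\|T(s)\xi_k-T(h)v\|^2\in[0,4M^2]$. Since $\phi_k(s+h)\le\|T(s)\xi_k-v\|^2$,
$$\psi(S_{t_k}\xi_k)\le\frac1{t_k}\int_0^{t_k}\bigl(\phi_k(s)-\phi_k(s+h)\bigr)ds\le\frac1{t_k}\int_0^h\phi_k(s)\,ds\le\frac{4M^2h}{t_k}.$$
Multiply by $\pi_k$, sum, and note that $\psi(v)=\|v-T(h)v\|^2$. □

## 3. Strong Convergence Theorems

Step $n$ of the following method solves one equilibrium subproblem and then computes $m_n$ orbit averages.

**Theorem 6.** *Let $f$ satisfy (A1)–(A4), let $\mathcal S$ be a nonexpansive semigroup on $C$, and assume that $\Omega\neq\emptyset$. Take $u,x_1\in H$, put $\xi_1=x_1$ and $w_1=0$, and define*
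$$\begin{aligned}
z_n&=T_{r_n}(x_n+w_n),\\
w_{n+1}&=\Bigl(1-\frac2{m_n}\Bigr)(x_n+w_n-z_n),\\
y_n&=\alpha_nu+(1-\alpha_n)z_n,\\
\xi_{n,0}&=\alpha_ny_n+(1-\alpha_n)\xi_n,\\
v_{n,i}&=S_{t_n}P_C\xi_{n,i-1}\qquad(1\le i\le m_n),\\
\xi_{n,i}&=\frac1{m_n}(y_n-w_{n+1})+\Bigl(1-\frac1{m_n}\Bigr)v_{n,i}\qquad(1\le i\le m_n),\\
x_{n+1}&=\frac1{m_n}\sum_{i=1}^{m_n}v_{n,i},\qquad\xi_{n+1}=\xi_{n,m_n}.
\end{aligned}\tag{7}$$
*Suppose that $\alpha_n\in(0,1]$, $r_n,t_n>0$, and the integers $m_n\ge2$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C2) $\alpha_nm_n\le2$;

(C3) $\alpha_nm_n/r_n^2\to0$;

(C4) $t_n\to\infty$.

*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega u$.*

*Proof.* Put $p=P_\Omega u$ and $D=\max\{\|u-p\|,\|x_1-p\|\}$. Define
$$d_n=x_n+w_n-z_n,\qquad E_n=\|z_n-p\|^2+\|\xi_n-p\|^2+\|d_n\|^2.$$

We first derive a recursion for $E_n$. Fix $n$ and write $m=m_n$, $\theta=1-2/m$, and $q=y_n-w_{n+1}$. Since $\|v_{n,i}-p\|\le\|\xi_{n,i-1}-p\|$,
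$$\begin{aligned}
\|\xi_{n,i}-p\|^2&=\tfrac1m\|q-p\|^2+\bigl(1-\tfrac1m\bigr)\|v_{n,i}-p\|^2-\tfrac1m\bigl(1-\tfrac1m\bigr)\|q-v_{n,i}\|^2\\
&\le\|\xi_{n,i-1}-p\|^2+\tfrac1m\Bigl[\|q-p\|^2-\|v_{n,i}-p\|^2-\bigl(1-\tfrac1m\bigr)\|q-v_{n,i}\|^2\Bigr].
\end{aligned}$$
Summing over $i$ and using the convexity of $\|\cdot\|^2$, we obtain
$$\|\xi_{n+1}-p\|^2\le\|\xi_{n,0}-p\|^2+\|q-p\|^2-\|x_{n+1}-p\|^2-\bigl(1-\tfrac1m\bigr)\|q-x_{n+1}\|^2.\tag{8}$$
By (6),
$$\|z_{n+1}-p\|^2+\|d_{n+1}\|^2\le\|x_{n+1}+w_{n+1}-p\|^2.\tag{9}$$
Add (8) and (9), and apply the identity
$$\|X+W\|^2+\|Y-W\|^2-\|X\|^2-\|Y-W-X\|^2=\|Y\|^2+\|W\|^2-\|Y-X\|^2$$
with $X=x_{n+1}-p$, $Y=y_n-p$, and $W=w_{n+1}=\theta d_n$. With $e_n=y_n-x_{n+1}$, the result is
$$E_{n+1}\le\|\xi_{n,0}-p\|^2+\|y_n-p\|^2+\theta^2\|d_n\|^2-\|e_n\|^2+\tfrac1m\|e_n-\theta d_n\|^2.\tag{10}$$

The vector $e_n-\theta d_n$ is the convex combination $\frac2m(\frac m2e_n)+\theta(-d_n)$. Hence
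$$\|e_n-\theta d_n\|^2\le\tfrac m2\|e_n\|^2+\theta\|d_n\|^2.$$
As $\theta+1/m\le1$, the last three terms of (10) add up to at most $\theta\|d_n\|^2-\frac12\|e_n\|^2$.

For the first two terms of (10), we use
$$\begin{aligned}
\|\xi_{n,0}-p\|^2&\le\alpha_n\|y_n-p\|^2+(1-\alpha_n)\|\xi_n-p\|^2,\\
(1+\alpha_n)\|y_n-p\|^2&\le(1-\alpha_n)\|z_n-p\|^2+2\alpha_n\langle u-p,y_n-p\rangle.
\end{aligned}$$
The second inequality follows from $\|Y\|^2=\alpha_n\langle u-p,Y\rangle+(1-\alpha_n)\langle z_n-p,Y\rangle$ and $2\langle z_n-p,Y\rangle\le\|z_n-p\|^2+\|Y\|^2$. Altogether,
$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\gamma_n,\tag{11}$$
where
$$\gamma_n=2\langle u-p,y_n-p\rangle-\frac{\|e_n\|^2}{2\alpha_n}-\Bigl(\frac2{\alpha_nm_n}-1\Bigr)\|d_n\|^2.\tag{12}$$
By (C2), both subtracted terms in (12) are nonnegative.

Next we bound the iterates. By (6), $E_1\le2D^2$. If $E_n\le4D^2$, then $\|y_n-p\|\le2D$, so $\gamma_n\le4D^2$ and $E_{n+1}\le4D^2$. Thus
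$$E_n\le4D^2\qquad\text{for all }n.\tag{13}$$
It follows that $\|\xi_{n,0}-p\|\le2D$ and
$$\|y_n-w_{n+1}-p\|\le\max\{D,\|z_n-p\|\}+\|d_n\|\le\max\{3D,2\sqrt2D\}=3D.$$
Induction on $i$ gives
$$\|P_C\xi_{n,i}-p\|\le\|\xi_{n,i}-p\|\le3D.\tag{14}$$

We claim that $\limsup\gamma_n\le0$. Otherwise there are $\kappa>0$ and a subsequence along which $\gamma_n\ge\kappa$ and $z_n\rightharpoonup\omega$ for some $\omega\in C$. All limits in this paragraph are taken along that subsequence. From (12) and (13),
$$\|e_n\|^2\le8D^2\alpha_n,\qquad\|d_n\|^2\le4D^2\alpha_nm_n.$$
By (C1), $y_n-z_n\to0$ and $e_n\to0$, so $y_n\rightharpoonup\omega$ and $x_{n+1}\rightharpoonup\omega$. By (C3), $\|d_n\|/r_n\to0$, and Lemma 4 with a single point gives $z_n-T_1z_n\to0$. By Lemma 5, (14), and (C4),
$$\|x_{n+1}-T(h)x_{n+1}\|^2\le36D^2h/t_n\to0\qquad(h\ge0).$$
Lemma 2 now shows that $\omega\in\Omega$. Therefore $\kappa\le2\langle u-p,\omega-p\rangle\le0$, a contradiction.

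By (11) and Lemma 3, $E_n\to0$. Hence $z_n\to p$, $d_n\to0$, and $w_n\to0$. Finally, $x_n=z_n+d_n-w_n\to p$. □

*Remark 7.* For $m_n\equiv2$, condition (C2) is automatic, and (C3) becomes the condition $\alpha_n/r_n^2\to0$ that appears in [9]. Thus all $\alpha_n,r_n,t_n$ allowed by (3) are admissible. The device of absorbing the negative terms into $\gamma_n$ is also used in [9, Lemma 2.2]. The choice $u=0$ yields the element of $\Omega$ of least norm.

The fast rate comes from taking $m_n$ as large as (C2) permits.

**Theorem 8.** *Let $f$ and $\mathcal S$ be as in Theorem 6, and let $D=\operatorname{dist}(u,\Omega)$. In (7), take*
$$x_1=u,\qquad\alpha_n=\frac2{n+1},\qquad m_n=n+1,\qquad r_n,t_n\ge n(n+1),$$
*and put*
$$\bar x_n=\sum_{k=1}^n\pi_{n,k}\,x_{k+1},\qquad\pi_{n,k}=\frac{3k(k+1)}{n(n+1)(n+2)}.$$
*Then $\{x_n\}$ and $\{\bar x_n\}$ converge strongly to $P_\Omega u$, and*
$$R(\bar x_n)\le\frac{11D}{n+1}\qquad(n\ge1).\tag{15}$$
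*If, in addition, $r_n/n^2\to\infty$ and $t_n/n^2\to\infty$, then $R(\bar x_n)=o(1/n)$.*

*Proof.* Conditions (C1)–(C4) hold, so $x_n\to P_\Omega u$. The weights $\pi_{n,k}$ have sum $1$ and tend to $0$ for each fixed $k$. Hence $\bar x_n\to P_\Omega u$ as well.

Put $\bar z_n=\sum_{k=1}^n\pi_{n,k}z_{k+1}$. Since $w_{k+1}=\frac{k-1}{k+1}d_k$, we have
$$k(k+1)(x_{k+1}-z_{k+1})=k(k+1)d_{k+1}-(k-1)k\,d_k.$$
Summation gives
$$\bar x_n-\bar z_n=\frac3{n+2}\,d_{n+1}.\tag{16}$$
Let $\rho_n=\sum_k\pi_{n,k}/r_{k+1}$ and $\tau_n=\sum_k\pi_{n,k}/t_k$. Both are at most $3/(n+1)^2$.

By Lemma 4 and (13), $\|\bar z_n-T_1\bar z_n\|^2\le8D^2\rho_n$. Since $I-T_1$ is nonexpansive, (16) yields
$$\|\bar x_n-T_1\bar x_n\|\le\frac{3\|d_{n+1}\|}{n+2}+D\sqrt{8\rho_n}\le\frac{(6+\sqrt{24})D}{n+1}.\tag{17}$$
The point $\bar x_n$ is a convex combination of the averages $v_{k,i}$. By Lemma 5 and (14),
$$\sup_{0\le h\le1}\|\bar x_n-T(h)\bar x_n\|\le6D\sqrt{\tau_n}\le\frac{6\sqrt3\,D}{n+1}.\tag{18}$$
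Both constants are less than $11$, which proves (15).

Under the additional assumption, $n^2\rho_n\to0$ and $n^2\tau_n\to0$. Since $d_n\to0$, the middle terms of (17) and (18) are $o(1/n)$. □

**Corollary 9.** *In the setting of Theorem 8, let $0<\varepsilon\le D$ and $n=\lceil11D/\varepsilon\rceil$. Then $R(\bar x_n)\le\varepsilon$. Computing $\bar x_n$ takes $n$ resolvents, $n(n+3)/2$ orbit averages, and $n(n+3)/2$ projections onto $C$.*

*Proof.* Use (15) and $\sum_{k=1}^n(k+1)=n(n+3)/2$. □

## 4. A Note on the Optimality of the Two Counts

Two of our examples have the following form. Let $C=H$, let $K$ be a nonempty closed convex set, and let $L$ be a closed subspace. Put
$$f(x,y)=\tfrac12\operatorname{dist}(y,K)^2-\tfrac12\operatorname{dist}(x,K)^2,\qquad T(s)=P_L+e^{-s}(I-P_L).\tag{19}$$
Then (A1)–(A4) hold, $\Omega=K\cap L$, and $T_r=(I+rP_K)/(1+r)$. Since $1-e^{-1}>1/2$,
$$R(x)\ge\tfrac14\bigl(\operatorname{dist}(x,K)+\operatorname{dist}(x,L)\bigr).\tag{20}$$

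We first show that no tuning of scheme (2) gives the rate (15).

**Proposition 10.** *For each $n\ge1$, there is a problem in $\mathbb R^2$ with $\operatorname{dist}(u,\Omega)=1$ and the following property. For all $\alpha_k,\beta_k\in[0,1]$ and $r_k,t_k>0$, every convex combination $x$ of the iterates $x_1=u,x_2,\dots,x_{n+1}$ of (2) satisfies $R(x)\ge1/(12\sqrt n)$.*

*Proof.* Choose $\vartheta\in(0,\pi/2)$ with $\sin^2\vartheta=1/(2n)$. Use (19) with $L=\mathbb R(1,0)$, $K=\mathbb R(\cos\vartheta,\sin\vartheta)$, and $u=(1,0)$. The closed convex sets
$$G_k=\{(a,b):0\le b\le a\tan\vartheta,\ a\ge\cos^{2k}\vartheta\},\qquad k\ge0,$$
increase with $k$, contain $u$, and are invariant under $\mathcal S$. Moreover, $P_KG_k\subset G_{k+1}$, so $T_rG_k\subset G_{k+1}$. Hence $x=(a,b)\in G_n$, and $a\ge(1-\frac1{2n})^n\ge\frac12$. By (20),
$$4R(x)\ge(a\sin\vartheta-b\cos\vartheta)+b\ge\frac1{2\sqrt{2n}}.$$
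Since $8\sqrt2<12$, the assertion follows. □

We now turn to arbitrary methods. A *resolvent query* submits $x\in H$ and $r>0$ and receives $T_rx$. An *orbit query* submits $x\in C$ and receives the whole function $s\mapsto T(s)x$ on $[0,\infty)$, and hence every $S_tx$.

A *method* makes queries and then outputs a point of $C$. Each query and the output may depend in any way on the earlier answers and on a random seed. We require only that, for each problem, they be measurable functions of the seed.

**Theorem 11.** *Let $H$ be separable and infinite-dimensional, let $u=0$, and let $n\ge1$.*

(a) *There are $C$ and $\mathcal S$ with the following property. For every method that knows $C$ and $\mathcal S$ and makes at most $n$ resolvent queries, there is $f$ satisfying (A1)–(A4) such that $\Omega\neq\emptyset$, $\operatorname{dist}(u,\Omega)\le1$, and, with probability at least $1/2$, the output $x$ satisfies*
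$$R(x)\ge\frac1{20(n+1)}.$$

(b) *There are $C$ and $f$ satisfying (A1)–(A4) with the following property. For every method that knows $C$ and $f$ and makes at most $n$ orbit queries, there is a nonexpansive semigroup on $C$ such that $\Omega\neq\emptyset$, $\operatorname{dist}(u,\Omega)\le1$, and, with probability at least $1/2$, the output $x$ satisfies*
$$R(x)\ge\frac1{300\sqrt{n+1}}.$$

*Proof.* For $\kappa>0$, replacing $C$, $T(s)$, and $f$ by $\kappa C$, $\kappa T(s)(\cdot/\kappa)$, and $\kappa^2f(\cdot/\kappa,\cdot/\kappa)$ multiplies residuals and $\operatorname{dist}(0,\Omega)$ by $\kappa$. We may therefore normalize at the end. We may also assume that exactly $n$ queries are made.

Put $N=n+1\ge2$ and $\delta=1/(400N)$. Identify $H$ with $\mathbb R\times\ell^2\times\ell^2$ and write $x=(\eta,a,b)$. Call $x$ *$j$-small* if $|a(i)|\le\delta$ and $|b(i)|\le\delta$ for all $i\ge j$. Every point is $j$-small for all sufficiently large $j$.

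*Step 1. Hiding coordinates.* In each part we shall construct problems $\mathcal P(j_1,\dots,j_l)$, for $0\le l\le N$ and $j_1<\dots<j_l$. They share the data known to the method and have the following property:

(P) If $1\le k\le l$, then $\mathcal P(j_1,\dots,j_l)$ and $\mathcal P(j_1,\dots,j_k)$ give the same answer to every query at a $j_k$-small point.

Given a method, choose the indices successively. Suppose that $j_1,\dots,j_{k-1}$ have been chosen. Let $q_k$ be the $k$th query point in the run on $\mathcal P(j_1,\dots,j_{k-1})$, or the output if $k=N$. Choose $j_k$ larger than the earlier indices and so large that $q_k$ is $j_k$-small with probability at least $1-1/(2N)$.

With probability at least $1/2$, every $q_k$ is $j_k$-small. On this event, (P) and induction on $k$ show that the runs on $\mathcal P(j_1,\dots,j_l)$, $l\ge k-1$, all agree up to the choice of their $k$th point, which is $q_k$. Thus the output on $\mathcal P(j_1,\dots,j_N)$ is $j_N$-small with probability at least $1/2$.

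It remains to construct the problems and to bound $R$ from below at $j_N$-small points. From now on, $a_i$ and $b_i$ stand for $a(j_i)$ and $b(j_i)$.

*Step 2. Proof of (a).* Use (19) with $L=\{x:a=b\}$ and
$$K=K_l=\Bigl\{x:a_i\ge b_{i-1}-\frac1{2N}\ \text{ for }1\le i\le l\Bigr\},\qquad b_0:=1.$$
The constraints involve disjoint groups of coordinates, so $P_{K_l}$ acts on each group separately. A $j_k$-small point already satisfies the constraints with $i>k$. This proves (P).

The point with $a_i=b_i=1$ for $1\le i\le l$ and all other coordinates zero lies in $\Omega$. Hence $\operatorname{dist}(0,\Omega)\le\sqrt{2N}$.

Let $l=N$, and let $x$ be $j_N$-small. We have
$$2\operatorname{dist}(x,K)^2\ge\sum_{i=1}^N\Bigl(b_{i-1}-a_i-\frac1{2N}\Bigr)_+^2,\qquad2\operatorname{dist}(x,L)^2\ge\sum_{i=1}^N(a_i-b_i)^2.$$
By the Cauchy–Schwarz inequality and (20),
$$1-\delta\le1-a_N=\sum_{i=1}^N(b_{i-1}-a_i)+\sum_{i=1}^{N-1}(a_i-b_i)\le\frac12+4\sqrt{2N}\,R(x).$$
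Thus $R(x)\ge1/(10\sqrt{2N})$. Scaling by $1/\sqrt{2N}$ proves (a).

*Step 3. The semigroups for (b).* Let $C=\{x:\eta\ge0\}$ and $f(x,x')=\eta'-\eta$. Then (A1)–(A4) hold, $\mathrm{EP}(f)=\{x:\eta=0\}$, and
$$\|x-T_1x\|=\min\{\eta,1\},\qquad x\in C.\tag{21}$$
Put $c=1/50$, $\Lambda=40N$, and $\lambda_i=3\Lambda^{N-i}$. With $M_0=0$, define the following functions of $x$ for $1\le i\le l$:
$$\begin{gathered}
\sigma_i=(b_i-\delta)_+,\qquad g_i=2-\frac iN-\eta-ca_i-b_i+2\sigma_i,\\
M_i=\max\{0,g_1,\dots,g_i\},\qquad\mu_i=M_i-M_{i-1}=(g_i-M_{i-1})_+.
\end{gathered}$$
Consider the system $\dot x=V_l(x)$ given by
$$\dot\eta=\sum_{i=1}^l\lambda_i\mu_i,\qquad\dot a_i=c\lambda_i\mu_i,\qquad\dot b_i=\lambda_i(\mu_i-2\sigma_i)\quad(1\le i\le l),\tag{22}$$
with all other coordinates constant. The field $V_l$ is globally Lipschitz and $\dot\eta\ge0$. So (22) defines a semigroup on $C$ with continuous orbits. This is the semigroup of $\mathcal P(j_1,\dots,j_l)$.

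We check that it is nonexpansive. For two points of $H$, let a hat denote the difference of the values of a function at these points. The inequality $(s_+-t_+)(s-t)\ge(s_+-t_+)^2$ gives
$$\hat\sigma_i\hat b_i\ge\hat\sigma_i^2,\qquad\hat\mu_i\Bigl(\hat g_i-\sum_{h<i}\hat\mu_h\Bigr)\ge\hat\mu_i^2.$$
Also, $\hat\eta+c\hat a_i+\hat b_i=2\hat\sigma_i-\hat g_i$ and $2\hat\mu_i\hat\sigma_i-2\hat\sigma_i^2\le\hat\mu_i^2/2$. With $\nu_i=\sqrt{\lambda_i}\,|\hat\mu_i|$, we obtain
$$\begin{aligned}
\langle\hat V_l,\hat x\rangle&=\sum_i\lambda_i\bigl[\hat\mu_i(2\hat\sigma_i-\hat g_i)-2\hat\sigma_i\hat b_i\bigr]\\
&\le-\frac12\sum_i\nu_i^2+\sum_{h<i}\Lambda^{-(i-h)/2}\nu_h\nu_i\\
&\le\Bigl(-\frac12+\frac1{\sqrt\Lambda-1}\Bigr)\sum_i\nu_i^2\le0.
\end{aligned}$$
Hence the distance between two solutions is nonincreasing.

Consider the point with $a_i=100$ for $1\le i\le l$ and all other coordinates zero. There $\sigma_i=0$ and $g_i<0$, so $V_l$ vanishes. This point lies in $\Omega$, and
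$$\operatorname{dist}(0,\Omega)\le100\sqrt N.\tag{23}$$

*Step 4. The orbit of a small point.* Let $1\le k\le N$, let $x\in C$ be $j_k$-small, and follow its orbit under $V_k$. We use the time $\tau=\lambda_kt$ and denote $d/d\tau$ by a prime. Put
$$A=2-\frac kN-\eta,\qquad B=b_k+\delta.$$
We shall prove that
$$M_k\ge A+\tfrac34B-4\delta\quad\text{and}\quad B\ge0\qquad\text{for }0\le\tau\le3,\tag{24}$$
$$A\le\frac1{2N}\qquad\text{for }\tau\ge3.\tag{25}$$

By (22),
$$A'\le-\mu_k-\Lambda M_{k-1}\le-M_k,\qquad a_k'=c\mu_k,\qquad B'=\mu_k-2(B-2\delta)_+.\tag{26}$$
We have $B(0)\ge0$, and $B'\ge0$ whenever $B\le2\delta$. So $B\ge0$ at all times, and $B'\ge\mu_k-2B$. It follows that $\int_0^\tau\mu_k\le e^{2\tau}B(\tau)$. For $\tau\le3$, this gives
$$ca_k\le c\delta+c^2e^6B\le\delta+\tfrac14B.$$
Moreover, $-b_k+2\sigma_k\ge B-3\delta$. Since $M_k\ge g_k$, (24) follows.

The function $A$ is nonincreasing. If (25) fails, then $A>1/(2N)$ on $[0,3]$. In that case $A(0)\le2$ and (26) give
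$$\int_0^3M_{k-1}\,d\tau\le\frac2\Lambda.$$
By (24), (26), and $\mu_k=M_k-M_{k-1}$, on $[0,3]$ we have
$$-A'\ge A+\tfrac34B-4\delta,\qquad B'\ge A-\tfrac54B-4\delta-M_{k-1}.$$
The angle $\varphi=\arctan(B/A)\in[0,\pi/2)$ therefore satisfies
$$\begin{aligned}
\varphi'=\frac{AB'-BA'}{A^2+B^2}&\ge\frac{A^2-\frac14AB+\frac34B^2-4\delta(A+B)-AM_{k-1}}{A^2+B^2}\\
&\ge\frac58-16N\delta-2NM_{k-1}.
\end{aligned}$$
Here we used $(A+B)/(A^2+B^2)\le2/A\le4N$ and $A/(A^2+B^2)\le2N$. Integration yields
$$\varphi(3)-\varphi(0)\ge\frac{15}8-\frac{48}{400}-\frac1{10}>\frac\pi2,$$
which is impossible. This proves (25).

*Step 5. Proof of (b).* Let $k<i\le l$. Along the orbit of Step 4, $a_i$ and $b_i$ are constant and have absolute value at most $\delta$. Hence $\sigma_i=0$ and
$$g_i\le A-\frac1N+2\delta.$$
For $\tau\le3$, (24) and $6\delta\le1/N$ give $g_i\le M_k$. For $\tau\ge3$, (25) gives $g_i<0\le M_k$. Thus $\mu_i=0$ for all $k<i\le l$ at all times, and $V_l=V_k$ along the orbit. By uniqueness of solutions, the two systems give the same entire orbit of $x$. This is (P).

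Finally, let $l=N$, and let $x=(\eta,a,b)\in C$ be $j_N$-small. Apply (25) with $k=N$. Since $\lambda_N=3$, the first coordinate of $T(1)x$ is at least $1-1/(2N)\ge3/4$. By (21),
$$R(x)\ge\max\bigl\{\min\{\eta,1\},\ \tfrac34-\eta\bigr\}\ge\tfrac38.$$
In view of (23), scaling by $1/(100\sqrt N)$ proves (b). □

*Remark 12.* By Corollary 9 and Theorem 11, reaching $R\le\varepsilon$ with $\varepsilon/D$ small takes, in the worst case, of the order of $D/\varepsilon$ resolvents and $(D/\varepsilon)^2$ orbits. The strongly convergent method of Theorem 8 attains both orders at once. The hard problems depend on $n$, so there is no conflict with the $o(1/n)$ statement for a fixed problem.

*Remark 13.* Part (b) of Theorem 11 needs nonlinear semigroups. For a linear semigroup on $C=H$, the mean ergodic theorem shows that the entire orbit of $x$ determines $P_{F(\mathcal S)}x$. One can then replace the inner loop of (7) by $x_{n+1}=P_{F(\mathcal S)}(y_n-w_{n+1})$ and $\xi_{n+1}=\xi_{n,0}$. Inequality (8) still holds, by firm nonexpansiveness, and now $x_{n+1}\in F(\mathcal S)$. The same proofs give (15) with only $n$ orbit queries.

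## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[4] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[5] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[6] F. Cianciaruso, G. Marino, and L. Muglia, "Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 146, pp. 491–509, 2010.

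[7] H.-C. Wu and C.-Z. Cheng, "Approximations for equilibrium problems and nonexpansive semigroups," *Abstract and Applied Analysis*, vol. 2014, Article ID 351372, 2014.

[8] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," arXiv:1202.1628, 2012.

[9] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[10] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[11] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[12] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

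[13] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Mathematical Programming*, vol. 190, pp. 57–87, 2021.

[14] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

[15] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Mathematical Programming*, vol. 180, pp. 237–284, 2020.

[16] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

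[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[20] H.-K. Xu, "Another control condition in an iterative method for nonexpansive mappings," *Bulletin of the Australian Mathematical Society*, vol. 65, pp. 109–113, 2002.
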